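\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\define}[1]{{\bfseries\boldmath #1}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sparse certificates for the minimal intersection radius\\ of growing, non-homogeneous ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many ellipsoids are needed to certify the Minimal Intersection Radius (MIR) of growing, non-homogeneous ellipsoids in $\R^d$ to a given accuracy. The exact certificate of Giunti, Hill and Ye uses up to $d+1$ of them. We show that the relevant quantity is an affine invariant $\sigma\in[1,d]$ of the orientation matrices: for every $k>\sigma$, some $k$ ellipsoids attain a fraction $1-\sigma/k$ of the squared MIR. The coefficient $\sigma$ is asymptotically optimal for every prescribed list of shapes, when axes may be repeated. For ellipsoids of bounded aspect ratio we find the best constant for every $k$ and $d$, extending the inequalities of Jung and Henk. We also give certificates that contain a nearly optimal intersection point and whose size depends only on $\sigma$ and the accuracy.
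\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study small certificates for the minimal intersection radius (MIR). We are given centers $c_1,\dots,c_n\in\R^d$ and positive definite orientation matrices $A_1,\dots,A_n$. An ellipsoid grows around each center, with its own shape and speed, and the MIR is the first radius $r^*$ at which all of them share a point.

The problem was posed by Giunti, Hill and Ye \cite{GHY}, who need the MIR as the filtration value in ellipsoidal \v Cech complexes. Their main theorem attaches to each probability vector $\lambda$ an explicit number $h(\lambda)$ and an explicit point $m(\lambda)$, and shows that a maximizer of $h$ satisfies
\[
\sqrt{h(\lambda)}=r^*=\max_i\norm{c_i-m(\lambda)}_{A_i}.
\]
They also show that $\lambda$ can be chosen with at most $M=\min\{n,d+1\}$ non-zero entries. In the high ambient dimensions that motivate the problem, this may involve every ellipsoid of the family.

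We extend this theorem to certificates of smaller size. We measure how far a family is from being homogeneous by its \emph{inhomogeneity index} $\sigma$, which depends only on the orientation matrices (Section~\ref{ssec:index}). For every family and every integer $k$ with $\sigma<k\le M$, we find a vector $\lambda$ with at most $k$ non-zero entries such that
\begin{equation}\label{eq:intro}
h(\lambda)\le (r^*)^2\le\frac{1-\sigma/M}{1-\sigma/k}\,h(\lambda)
\end{equation}
(Theorem~\ref{thm:main}). The case $k=M$ is the exact formula of \cite{GHY}. The index can be close to $d$, but it is often small. For example, it is at most the dimension of the linear span of the $A_i$. So if $A_i=I+\theta_iL$ for a fixed matrix $L$, then twelve ellipsoids determine the MIR within ten percent, whatever the values of $n$ and $d$ and the condition numbers. The intersection point can be kept too: Theorem~\ref{thm:point} gives a vector $\lambda$ with
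\[
\sqrt{h(\lambda)}\le r^*\le\max_i\norm{c_i-m(\lambda)}_{A_i}\le(1+\eps)\sqrt{h(\lambda)}
\]
and $O\bigl(\min\{\sigma^2\eps^{-3/2},\ \sigma\eps^{-1}\log n\}\bigr)$ non-zero entries.

The bounds on the radius are optimal in two senses (Section~\ref{sec:opt}). First, if the ellipsoids have aspect ratio at most $\sqrt\kappa$ and arbitrary speeds, then Theorem~\ref{thm:main} gives the factor
\[
1+\kappa\,\frac{M-k}{M(k-1)}
\]
in \eqref{eq:intro}, and this factor is attained for all $\kappa\ge1$ and $2\le k\le M$. Second, fix \emph{any} list of orientation matrices, and allow arbitrary centers, arbitrary speeds and repeated axes. Then the number of ellipsoids needed for relative error $\eps$ is $(1+o(1))\,\sigma/(2\eps)$ as $\eps\to0$.

\subsection{Related work}\label{ssec:related}

For homogeneous ellipsoids, the MIR is the radius of a minimal enclosing ball, and the question is settled. Jung's theorem \cite{Jung} treats pairs, and Henk \cite{Henk} extended it to intermediate dimensions. Brandenberg and K\"onig \cite[Theorem~1.3]{BK} deduced that $1+\lceil1/(2\eps+\eps^2)\rceil$ points determine the radius up to a factor $1+\eps$, and that this is optimal. Kerber and Sharathkumar \cite{KS} used such subsets to approximate \v Cech complexes. B\u adoiu and Clarkson \cite{BC} found optimal subsets that also provide a center. For balls with different speeds, the bound for pairs is the weighted Vietoris--Rips lemma of Bell et al.\ \cite{Bell}. All these families have $\sigma=1$. Comparing ellipsoids with concentric balls extends these results only at the cost of a factor $\sqrt\kappa$, which does not decrease as $k$ grows.

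Several results go beyond balls. The Helly theorem without dimension of Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT} applies to all convex sets and has an additive Euclidean error of order $k^{-1/2}$. The Frank--Wolfe method \cite{Clarkson} gives sparse near-maximizers of $h$, with an error governed by the curvature of $h$. That curvature is unbounded relative to $(r^*)^2$ already for balls with different speeds. Gao, Langberg and Schulman \cite{GLS} found subfamilies of size $O(p^4/\eps)$ for the smallest ball meeting a family of $p$-dimensional convex sets. For homothets of a general convex body, no bound independent of $d$ exists \cite[Theorem~1.2]{BK}.

Some of our tools come from elsewhere. The index $\sigma$ is the total sensitivity, in the sense of Langberg and Schulman \cite{LS}, of the functions $i\mapsto x^\top A_ix$. We descend one element at a time, in the spirit of Henk's inequality. The estimate for one step is a block form of the leave-one-out formula of least squares, which Derezi\'nski and Warmuth \cite{DW} use in a similar descent. Section~\ref{ssec:point} adapts the exchange argument of \cite{BC}, the counting in the sampling lemma of G\"artner and Welzl \cite{GW}, and the memoryless random shifts of Miller, Peng and Xu \cite{MPX}.

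\section{Sparse certificates for the Minimal Intersection Radius}\label{sec:mir}

We assume $n\ge2$ and put $M=\min\{n,d+1\}$. We write $S^d_{++}$ for the positive definite $d\times d$ matrices, $\preceq$ for the semidefinite order, $\norm z_A=\sqrt{z^\top Az}$, and $\Delta^n$ for the probability vectors in $\R^n$. A vector is \define{$k$-sparse} if it has at most $k$ non-zero entries. Appendix~\ref{app} lists the main symbols.

\begin{definition}
Given $c_i\in\R^d$ and $A_i\in S^d_{++}$, let $q_i(x)=\norm{x-c_i}_{A_i}^2$. The $i$-th \define{growing ellipsoid} is $\{x: q_i(x)\le r^2\}$, for $r\ge0$. Its \define{aspect ratio} is the ratio of its longest axis to its shortest. For non-empty $S\subseteq\{1,\dots,n\}$, put
\[
\ell(S)^2=\min_{x\in\R^d}\max_{i\in S}q_i(x),\qquad r_k=\max_{|S|\le k}\ell(S),\qquad r^*=r_n .
\]
\end{definition}

We address the following question.
\begin{itemize}
\item[\textbf{Q:}] How large can $r^*/r_k$ be, and which property of the orientation matrices controls it?
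\end{itemize}

We first recall the exact certificate. For $\lambda\in\Delta^n$, let
\[
A(\lambda)=\sum_i\lambda_iA_i,\qquad m(\lambda)=A(\lambda)^{-1}\sum_i\lambda_iA_ic_i,\qquad h(\lambda)=\sum_i\lambda_iq_i(m(\lambda)).
\]
Completing the square and the triangle inequality give, for all $x,y\in\R^d$,
\begin{align}
\sum_i\lambda_iq_i(x)&=h(\lambda)+\norm{x-m(\lambda)}_{A(\lambda)}^2,\label{eq:square}\\
\sqrt{q_i(x)}&\le\sqrt{q_i(y)}+\norm{x-y}_{A_i}.\label{eq:lip}
\end{align}
We call $\lambda$ \define{optimal for $S$} if it maximizes $h$ among the probability vectors supported in $S$.

\begin{lemma}[{\cite[Lemma 2.11 and Theorem 2.13]{GHY}}]\label{lem:exact}
Let $\lambda$ be optimal for $S$. Then $q_i(m(\lambda))\le h(\lambda)$ for all $i\in S$, with equality if $\lambda_i>0$. Moreover, $\ell(S)^2=h(\lambda)$, and $m(\lambda)$ is the only minimizer of $\max_{i\in S}q_i$.
\end{lemma}

\begin{proof}
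Since $m(\lambda)$ minimizes the left side of \eqref{eq:square}, we have $\partial h/\partial\lambda_i=q_i(m(\lambda))$. At a maximizer, every index in the support has the largest partial derivative among the indices of $S$. The $\lambda$-average of these derivatives is $h(\lambda)$, which proves the first claim. The rest follows because $\max_{i\in S}q_i(x)\ge h(\lambda)+\norm{x-m(\lambda)}^2_{A(\lambda)}$ by \eqref{eq:square}.
\end{proof}

Thus $r_k^2$ is the maximum of $h$ over the $k$-sparse vectors of $\Delta^n$. Helly's theorem gives $r_M=r^*$; see also \cite[Section~2.3]{GHY}.

In one proof we will need functions with \define{offsets}, $q_i(x)=\norm{x-c_i}_{A_i}^2+e_i$ with $e_i\ge0$. Relations \eqref{eq:square} and \eqref{eq:lip} still hold for them. Hence so do Lemma~\ref{lem:exact}, Section~\ref{ssec:delete} and Lemma~\ref{lem:exchange}, with the same proofs.

\subsection{The inhomogeneity index}\label{ssec:index}

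\begin{definition}
The \define{leverage} of $i$ at $\lambda\in\Delta^n$, and the \define{inhomogeneity index} of the list $A=(A_1,\dots,A_n)$, are
\[
t_i(\lambda)=\max_{x\ne0}\frac{\lambda_i\,x^\top A_ix}{x^\top A(\lambda)x},\qquad \sigma(A)=\max_{\lambda\in\Delta^n}\sum_{i=1}^nt_i(\lambda).
\]
\end{definition}

The leverage is the largest share that the $i$-th term has in any direction. It is continuous in $\lambda$, and $t_i(\lambda)<1$ whenever $\lambda_i<1$. In particular, $\sigma(A)<n$.

Directly from the definition, the index does not increase on passing to a sublist. It is unchanged by a linear change of coordinates, and by replacing every $A_i$ with $A_i\otimes I_N$, which repeats each axis $N$ times. It is unchanged by multiplying the $A_i$ by different positive numbers, since these can be absorbed into $\lambda$. It is also unchanged by repeating a matrix, since the leverages of the copies add up.

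\begin{proposition}\label{prop:index}
The index has the following properties.
\begin{enumerate}
\item $1\le\sigma(A)\le d$, and $\sigma(A)=1$ if and only if the $A_i$ are proportional.
\item $\sigma(A)\le\dim\operatorname{span}\{A_1,\dots,A_n\}$.
\item If $A_i\preceq\kappa A_j$ for all $i,j$, then $\sigma(A)\le\kappa$.
\item If each ellipsoid has at most $p$ axes longer than its shortest one, then $\sigma(A)\le p+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\lambda$. For $x\neq0$, let $f(x)\in\Delta^n$ have entries $f_i(x)=\lambda_ix^\top A_ix/x^\top A(\lambda)x$, so that $t_i=\max_xf_i(x)$.

(1) We have $\sum_it_i\ge1$, with equality exactly when $f$ is constant. For $\lambda$ with positive entries, this means that the $A_i$ are proportional; conversely, proportional matrices make $f$ constant for every $\lambda$. The upper bound follows by summing $t_i\le\lambda_i\tr(A(\lambda)^{-1}A_i)$.

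(2) We use an Auerbach basis. The vectors $f(x)$ form a compact set in the image of the linear map $X\mapsto(\lambda_i\tr(A_iX))_i$. Hence their span has dimension $s\le\dim\operatorname{span}\{A_i\}$. Choose $f^1,\dots,f^s$ among them spanning a parallelotope of maximal volume. By Cramer's rule, every $f(x)$ is a combination of these with coefficients in $[-1,1]$. So $t_i\le\sum_af^a_i$, and $\sum_it_i\le s$.

(3) Here $A_i\preceq\kappa A(\lambda)$, so $t_i\le\kappa\lambda_i$.

(4) Scale each $A_i$ to have largest eigenvalue $1$. Then $\tr(I-A_i)\le p$ and $D=A(\lambda)^{-1}-I\succeq0$. Now $t_i$ is $\lambda_i$ times the largest eigenvalue of $A_i^{1/2}(I+D)A_i^{1/2}$, so $t_i\le\lambda_i(1+\tr(A_iD))$. Summing gives $\sum_it_i\le1+\tr(I-A(\lambda))\le1+p$.
\end{proof}

The last case covers ellipsoids stretched along the tangent spaces of a $p$-dimensional manifold, however strongly they are stretched.

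\subsection{MIR after deleting one ellipsoid}\label{ssec:delete}

The cost of deleting an ellipsoid is controlled by the product of its weight and its leverage.

\begin{lemma}\label{lem:delete}
Let $\lambda$ be optimal for $S$, let $0<\lambda_j<1$, and put $t_j=t_j(\lambda)$. Then
\[
\ell(S\setminus\{j\})^2\ge\Bigl(1-\frac{\lambda_jt_j}{(1-\lambda_j)(1-t_j)}\Bigr)\ell(S)^2 .
\]
\end{lemma}

\begin{proof}
Write $r=\ell(S)$ and note that $0<t_j<1$. Given $x$, put $u=\norm{x-m(\lambda)}_{A_j}$. By \eqref{eq:square} and the definition of leverage, $\sum_i\lambda_iq_i(x)\ge r^2+\lambda_ju^2/t_j$. By \eqref{eq:lip} and Cauchy--Schwarz,
\[
q_j(x)\le(r+u)^2\le\frac{r^2}{1-t_j}+\frac{u^2}{t_j}.
\]
When we subtract $\lambda_jq_j(x)$, the terms in $u$ cancel:
\[
(1-\lambda_j)\max_{i\in S\setminus\{j\}}q_i(x)\ge\sum_{i\ne j}\lambda_iq_i(x)\ge\frac{1-t_j-\lambda_j}{1-t_j}\,r^2 .
\]
Dividing by $1-\lambda_j$ and minimizing over $x$ proves the claim.
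\end{proof}

\begin{proposition}\label{prop:step}
Let $\sigma(A)\le\sigma<k$ and $|S|=k+1$. Then some $j\in S$ satisfies
\[
\frac{\ell(S\setminus\{j\})^2}{1-\sigma/k}\ge\frac{\ell(S)^2}{1-\sigma/(k+1)} .
\]
\end{proposition}

\begin{proof}
Let $\lambda$ be optimal for $S$. An index of weight zero can be deleted at no cost, so assume $0<\lambda_j<1$ for all $j\in S$. Put
\[
\delta=\frac{\sigma}{k(k+1-\sigma)}\in(0,1),\qquad
\psi(u)=\frac{\delta(1-u)}{\delta+(1-\delta)u}=\frac{\delta}{1-\delta}\Bigl(\frac1{\delta+(1-\delta)u}-1\Bigr).
\]
The function $\psi$ is convex on $[0,1]$, so Jensen's inequality gives
\[
\sum_{j\in S}\psi(\lambda_j)\ge(k+1)\,\psi\Bigl(\frac1{k+1}\Bigr)=(k+1)\frac{\delta k}{1+\delta k}=\sigma\ge\sum_{j\in S}t_j(\lambda).
\]
Hence $t_j\le\psi(\lambda_j)$ for some $j$, which is equivalent to $\lambda_jt_j\le\delta(1-\lambda_j)(1-t_j)$. By Lemma~\ref{lem:delete}, $\ell(S\setminus\{j\})^2\ge(1-\delta)\ell(S)^2$. Finally, $1-\delta=(1-\sigma/k)/(1-\sigma/(k+1))$.
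\end{proof}

These inequalities telescope, which already gives \eqref{eq:intro}.

\subsection{MIR under a change of orientation matrices}\label{ssec:change}

We can say more when the $A_i$ are within a factor $\kappa$ of matrices $B_i$ with a small index. We replace each ellipsoid by one with orientation matrix proportional to $B_i$, and we \emph{move its center}. The factor $\kappa$ then multiplies only the error term.

\begin{lemma}\label{lem:change}
Let $A,B\in S^d_{++}$ with $B\preceq A\preceq\kappa B$. Let $\norm c_A=1$, $w=Ac$ and $\gamma>0$. There are $c'\in\R^d$ and $s>0$ such that $q'(x)=\norm{x-c'}_B^2/s$ has these properties:
\begin{enumerate}
\item if $\norm{x-c}_A^2<1/(1+\kappa\gamma)$, then $q'(x)<1$;
\item if $w^\top x\le0$, then $q'(x)\ge1+\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=1/(1+\kappa\gamma)$ and $\omega=w^\top B^{-1}w\in[1,\kappa]$. Define
\[
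x_0=(1-\theta)c,\qquad c'=x_0+\theta B^{-1}w,\qquad\beta=w^\top c'=1+\theta(\omega-1),\qquad s=\theta\beta .
\]
Since $A\succeq B$,
\[
\norm{x-c}_A^2=\norm{x-x_0}_A^2-2\theta w^\top(x-x_0)+\theta^2\ge\norm{x-c'}_B^2-\theta^2(\omega-1).
\]
If the left side is less than $\theta$, then $\norm{x-c'}_B^2<\theta+\theta^2(\omega-1)=s$. This proves (1). If $w^\top x\le0$, then $\beta\le w^\top(c'-x)\le\sqrt\omega\,\norm{x-c'}_B$. Therefore
\[
q'(x)\ge\frac{\beta}{\omega\theta}=1+\frac{\kappa\gamma}{\omega}\ge1+\gamma .\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Consider growing ellipsoids with centers $c_1,\dots,c_n\in\R^d$ and orientation matrices $A_1,\dots,A_n\in S^d_{++}$. Let $B_i\in S^d_{++}$ satisfy $B_i\preceq A_i\preceq\kappa B_i$, and let $\sigma\ge\sigma(B)$. For every integer $k$ with $\sigma<k\le M$, there is a $k$-sparse $\lambda\in\Delta^n$ such that
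\[
h(\lambda)\le(r^*)^2\le\Bigl(1+\kappa\sigma\,\frac{M-k}{M(k-\sigma)}\Bigr)h(\lambda).
\]
In particular, for $\eps>0$ we have $r^*\le(1+\eps)r_k$ whenever $k\ge\sigma+\kappa\sigma/(2\eps+\eps^2)$.
\end{theorem}

\begin{proof}
The lower bound holds for every $\lambda$. If $r^*=0$, any vertex of $\Delta^n$ works. Otherwise, since $r_M=r^*$, there is a maximizer $\lambda^*$ of $h$ whose support $T$ has at most $M$ elements. If $|T|\le k$ we are done, so assume $k<|T|\le M$. Put
\[
\gamma=\frac{\sigma(M-k)}{M(k-\sigma)}>0,\qquad\text{so that}\qquad 1+\gamma=\frac{1-\sigma/M}{1-\sigma/k}.
\]
Translate and scale the centers so that $m(\lambda^*)=0$ and $r^*=1$. By Lemma~\ref{lem:exact}, $\norm{c_i}_{A_i}=1$ for $i\in T$. The vectors $w_i=A_ic_i$ satisfy $\sum_{i\in T}\lambda_i^*w_i=0$.

Apply Lemma~\ref{lem:change} to each $i\in T$. This gives a new family $(q_i')_{i\in T}$, whose radii we denote by $\ell'$. Its orientation matrices are multiples of the $B_i$, so its index is at most $\sigma$. Every $x$ has $w_i^\top x\le0$ for some $i\in T$. Hence $\ell'(T)^2\ge1+\gamma$, by property (2). Repeated use of Proposition~\ref{prop:step} gives $S\subset T$ with $|S|=k$ and
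\[
\ell'(S)^2\ge\frac{1-\sigma/k}{1-\sigma/|T|}\,(1+\gamma)\ge1 .
\]
Thus no point has $q_i'(x)<1$ for all $i\in S$. By property (1), $\ell(S)^2\ge1/(1+\kappa\gamma)$, and we take $\lambda$ optimal for $S$.

For the last claim, the factor is at most $1+\kappa\sigma/(k-\sigma)\le(1+\eps)^2$ when $k\le M$, and $r_k=r^*$ when $k>M$.
\end{proof}

The choice $B_i=A_i$, $\kappa=1$ is available for every family and gives \eqref{eq:intro}. Since $\sigma(A)<M$, the exact case $k=M$ is always included. The proof is constructive: given $\lambda^*$, it finds $\lambda$ with at most $M-k+1$ further MIR computations, each on at most $M$ ellipsoids.

\subsection{MIR together with an intersection point}\label{ssec:point}

The point $m(\lambda)$ from Theorem~\ref{thm:main} may be far from an ellipsoid outside the support of $\lambda$. We now construct certificates without this defect.

\begin{definition}
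A vector $\lambda\in\Delta^n$ is an \define{$\eps$-certificate} if $q_i(m(\lambda))\le(1+\eps)^2h(\lambda)$ for all $i=1,\dots,n$.
\end{definition}

We begin with comparable matrices, where exchanging one element at a time suffices.

\begin{lemma}\label{lem:exchange}
Let $A_i\preceq\kappa A_j$ for all $i,j$, and let $\sigma(A)\le\sigma<k$. Put $\eta=\sigma/((k+1)(k-\sigma))$. There is a $k$-sparse $\lambda\in\Delta^n$ with
\[
\max_iq_i(m(\lambda))\le\bigl(\sqrt{1+\eta}+\sqrt{\kappa\eta}\bigr)^2h(\lambda).
\]
The factor is at most $(k+\kappa)/(k-\kappa)$ if $\sigma=\kappa$, and at most $(1+\sqrt{8\kappa\sigma}/k)^2$ if $k\ge2\sigma$.
\end{lemma}

\begin{proof}
If $n\le k$, use Lemma~\ref{lem:exact}. Otherwise, choose $S$ with $|S|=k$ such that no exchange of one element increases $\ell(S)$, and let $\lambda$ be optimal for $S$. The bound holds for $i\in S$ by Lemma~\ref{lem:exact}.

For $i\notin S$, Proposition~\ref{prop:step} gives $\ell(S\cup\{i\})^2\le(1+\eta)h(\lambda)$. Choose $y$ with $q_j(y)\le(1+\eta)h(\lambda)$ for all $j\in S\cup\{i\}$. By \eqref{eq:square}, $\norm{y-m(\lambda)}^2_{A(\lambda)}\le\eta h(\lambda)$. Since $A_i\preceq\kappa A(\lambda)$, the bound follows from \eqref{eq:lip}.

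By Cauchy--Schwarz, the factor is at most $(k+\kappa)\bigl((1+\eta)/k+\eta\bigr)=(k+\kappa)/(k-\sigma)$. It is also at most $(1+2\sqrt{\kappa\eta})^2$, and $\eta\le2\sigma/k^2$ when $k\ge2\sigma$.
\end{proof}

To reduce a general family to this case, we find a few matrices whose sum dominates all the others. The first step of the proof is an analogue of the Kiefer--Wolfowitz theorem on optimal designs \cite{KW}.

\begin{lemma}\label{lem:design}
Let $\sigma=\sigma(A)$ and $N=\lceil4\sigma^2\rceil$. There are indices $i_1,\dots,i_N$, not necessarily distinct, such that $G=A_{i_1}+\dots+A_{i_N}$ satisfies $A_i\preceq2\sigma G$ for all $i$.
\end{lemma}

\begin{proof}
The sets $F_i=\{\nu\in\Delta^n:A_i\preceq\sigma A(\nu)\}$ are closed. Each $\nu\in\Delta^n$ has an index $i$ in its support with $t_i(\nu)\le\sigma\nu_i$, and then $\nu\in F_i$. This is the hypothesis of the Knaster--Kuratowski--Mazurkiewicz lemma, so some $\nu$ lies in all the $F_i$.

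Draw $i_0,i_1,\dots,i_N$ independently from $\nu$, and give the $N+1$ matrices equal weights. Their leverages add up to at most $\sigma$. The leverage of the first exceeds $1/2$ exactly when $A_{i_0}\not\preceq G$. By symmetry and Markov's inequality, this has probability at most $2\sigma/(N+1)\le1/(2\sigma)$.

Fix $i_1,\dots,i_N$ for which $\{i:A_i\not\preceq G\}$ has $\nu$-measure at most $1/(2\sigma)$. Using $A_i\preceq\sigma A(\nu)$ on this set gives $A(\nu)\preceq G+\frac12A(\nu)$. Hence $A_i\preceq\sigma A(\nu)\preceq2\sigma G$ for all $i$.
\end{proof}

\begin{proposition}\label{prop:free}
Let $\sigma=\sigma(A)$ and $0<\eps\le1$. There is an $\eps$-certificate with at most $46\,\sigma^2\eps^{-3/2}$ non-zero entries.
\end{proposition}

\begin{proof}
Take $N\le5\sigma^2$ and $G$ from Lemma~\ref{lem:design}, and let $\mu\in\Delta^n$ be the empirical distribution of $i_1,\dots,i_N$. The functions $\tilde q_i=q_i+\eps\sum_j\mu_jq_j$ form a family with offsets, with matrices $\tilde A_i=A_i+\eps G/N$. We have $\tilde A_i\preceq\kappa\tilde A_j$ for
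\[
\kappa=1+2\sigma N/\eps\le11\sigma^3/\eps .
\]
The new leverages satisfy $\tilde t_i(\lambda)\le t_i(\lambda)+\lambda_i$, so $\sigma(\tilde A)\le\sigma+1\le2\sigma$.

Apply Lemma~\ref{lem:exchange} with $2\sigma$ in place of $\sigma$ and $k=\lceil40\sigma^2\eps^{-3/2}\rceil$. Since $\sqrt{16\kappa\sigma}/k\le\eps/3$ and $(1+\eps/3)^2\le1+\eps$, we get a $k$-sparse $\tilde\lambda$ with $\tilde q_i(\tilde m(\tilde\lambda))\le(1+\eps)\tilde h(\tilde\lambda)$ for all $i$.

Put $\lambda=(\tilde\lambda+\eps\mu)/(1+\eps)$. Then $\sum_i\tilde\lambda_i\tilde q_i=(1+\eps)\sum_i\lambda_iq_i$, so $\tilde m(\tilde\lambda)=m(\lambda)$ and $\tilde h(\tilde\lambda)=(1+\eps)h(\lambda)$. As $q_i\le\tilde q_i$, the vector $\lambda$ is an $\eps$-certificate. It has at most $k+N$ non-zero entries.
\end{proof}

A second construction is linear in $\sigma/\eps$, at the cost of a factor $\log n$. It perturbs the growth speeds at random and takes the exact certificate of the perturbed family. It rests on the following count.

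\begin{lemma}\label{lem:count}
Assume $r^*>0$, and let $\lambda$ maximize $h$. For each $j$, let $\rho_j$ and $y_j$ be the MIR and the intersection point of the family without $j$. Put $Z_j=\rho_j^2/q_j(y_j)\in[0,\infty]$. Then $\lambda_j=0$ whenever $Z_j>1$, and
\[
\sum_{j:\,Z_j<1}(1-Z_j)\le4\sigma(A)+1 .
\]
\end{lemma}

\begin{proof}
Fix $j$, and write $r=r^*$, $m=m(\lambda)$, $\rho=\rho_j\le r$ and $\phi=\sqrt{q_j(y_j)}$. Since $\max\{\rho,\phi\}\ge r>0$, the ratio $Z_j$ is well defined. If $\phi<\rho$, then $\rho=r$, and Lemma~\ref{lem:exact} gives $y_j=m$ and $\lambda_j=0$.

Suppose $\phi>\rho$, so that $\phi\ge r$. Evaluating \eqref{eq:square} at $y_j$ gives
\[
r^2+\norm{y_j-m}_{A(\lambda)}^2\le(1-\lambda_j)\rho^2+\lambda_j\phi^2 .
\]
If $\lambda_j=0$, this forces $y_j=m$ and $\rho=r\ge\phi$, a contradiction. So $\lambda_j>0$. The display also gives $r^2-\rho^2\le\lambda_j\phi^2$ and $\norm{y_j-m}^2_{A(\lambda)}\le\lambda_j(\phi^2-r^2)$. By \eqref{eq:lip},
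\[
(\phi-r)^2\le\norm{y_j-m}_{A_j}^2\le t_j(\lambda)\,(\phi^2-r^2).
\]
Hence $\phi-r\le t_j(\phi+r)$, and $\phi^2-r^2\le t_j(\phi+r)^2\le4t_j\phi^2$. Adding the bound on $r^2-\rho^2$ gives $1-Z_j\le4t_j+\lambda_j$. We conclude by summing over $j$.
\end{proof}

\begin{proposition}\label{prop:log}
Let $\sigma=\sigma(A)$ and $\eps>0$. There is an $\eps$-certificate with at most $(4\sigma+1)\bigl(2+\ln(2n)/\ln(1+\eps)\bigr)$ non-zero entries.
\end{proposition}

\begin{proof}
We may assume $r^*>0$. Put $b=\ln(2n)/(2\ln(1+\eps))$. Let $U_1,\dots,U_n$ be independent, with $\Pr(U_i\le u)=u^b$ on $[0,1]$. The family with matrices $A_i/U_i$ still has index $\sigma$, and we apply Lemma~\ref{lem:count} to it.

We have $Z_j=\xi_jU_j$, where $\xi_j\in[0,\infty]$ depends only on the other $U_i$. So almost surely no $Z_j$ equals $1$. Condition on the other $U_i$ and on the event $Z_j<1$. If $\xi_j\ge1$, then $Z_j$ has the original law of $U_j$. If $\xi_j<1$, the event imposes no condition on $U_j$, and $Z_j\le U_j$. In both cases, the conditional mean of $1-Z_j$ is at least $1/(b+1)$. Therefore $X=|\{j:Z_j<1\}|$ satisfies
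\[
\mathbb EX\le(4\sigma+1)(b+1).
\]
The probability that $X>2(4\sigma+1)(b+1)$ is less than $1/2$. The probability that some $U_i$ is less than $(1+\eps)^{-2}$ is at most $n(1+\eps)^{-2b}=1/2$. Fix an outcome in which neither happens and no $Z_j$ equals $1$.

Let $\tilde\lambda$, $\tilde r$ and $y$ be an optimal vector, the MIR and the intersection point of the perturbed family. Then $\tilde\lambda$ is $X$-sparse. Let $\lambda\in\Delta^n$ be proportional to $(\tilde\lambda_i/U_i)_i$, so that $m(\lambda)=y$. For all $i$ we have $q_i(y)\le U_i\tilde r^2\le\tilde r^2$. On the support of $\lambda$ we have $q_i(y)=U_i\tilde r^2$, so $h(\lambda)\ge(1+\eps)^{-2}\tilde r^2$. Thus $\lambda$ is an $\eps$-certificate.
\end{proof}

Propositions~\ref{prop:free} and~\ref{prop:log} together give the following theorem.

\begin{theorem}\label{thm:point}
Consider $n$ growing ellipsoids in $\R^d$ with inhomogeneity index $\sigma$, and let $0<\eps\le1$. There is $\lambda\in\Delta^n$ with at most
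\[
\min\Bigl\{46\,\sigma^2\eps^{-3/2},\ (4\sigma+1)\Bigl(2+\frac{\ln(2n)}{\ln(1+\eps)}\Bigr)\Bigr\}
\]
non-zero entries such that the intersection of all $n$ ellipsoids is empty for $r<\sqrt{h(\lambda)}$, and contains $m(\lambda)$ for $r\ge(1+\eps)\sqrt{h(\lambda)}$.
\end{theorem}

\section{Optimality and consequences}\label{sec:opt}

\subsection{Ellipsoids of bounded aspect ratio}

An ellipsoid has aspect ratio at most $\sqrt\kappa$ exactly when $s_iI\preceq A_i\preceq\kappa s_iI$ for some $s_i>0$. The matrices $B_i=s_iI$ have index $1$. In this case, the constant of Theorem~\ref{thm:main} is exact.

\begin{theorem}\label{thm:aspect}
Let $\kappa\ge1$ and $2\le k\le M$. Over all families of $n$ growing ellipsoids in $\R^d$ with aspect ratios at most $\sqrt\kappa$ and $r^*>0$,
\[
\max\Bigl(\frac{r^*}{r_k}\Bigr)^2=1+\kappa\,\frac{M-k}{M(k-1)} .
\]
The least $k$ such that $r^*\le(1+\eps)r_k$ for all such families, for all $n$ and $d$, is $1+\lceil\kappa/(2\eps+\eps^2)\rceil$.
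\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, assume $k<M$ and put $\gamma=(M-k)/(M(k-1))$. Let $u_1,\dots,u_M\in\R^d$ be unit vectors with $u_i^\top u_j=-1/(M-1)$ for $i\ne j$. Set
\[
c_i=u_i,\qquad A_i=u_iu_i^\top+\kappa^{-1}(I-u_iu_i^\top),
\]
and repeat an ellipsoid if $n>M$. We have $q_i(0)=1$ and $\sum_{i\le M}A_ic_i=0$. So the uniform vector on the first $M$ indices has $h=1$, and $r^*=1$.

Let $S\subset\{1,\dots,M\}$ have $k$ elements. Put $v=\sum_{i\in S}u_i$ and $\beta=(M-k)/(M-1)$. Then $u_i^\top v=\beta$ for $i\in S$, and $v^\top v=k\beta$. Since $k/\beta-1=1/\gamma$, the point $x=tv/\beta$ satisfies
\[
q_i(x)=(1-t)^2+\frac{t^2}{\kappa\gamma}\qquad(i\in S).
\]
At $t=\kappa\gamma/(1+\kappa\gamma)$ this equals $1/(1+\kappa\gamma)$. Hence $r_k^2\le1/(1+\kappa\gamma)$, as required. The last claim follows by letting $M\to\infty$ and noting that $r_1=0$.
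\end{proof}

For $k=2$, this compares the two complexes discussed in \cite{GHY}. The ellipsoidal \v Cech complex $\check C_r$ consists of the sets $S$ with $\ell(S)\le r$. The Rips-type complex $R_r$, studied by Canova et al.\ \cite{Canova}, consists of the sets whose ellipsoids meet pairwise at radius $r$.

\begin{corollary}
If all aspect ratios are at most $\sqrt\kappa$, then $\check C_r\subseteq R_r\subseteq\check C_{\alpha r}$ for all $r\ge0$, where $\alpha=\sqrt{1+\kappa(d-1)/(d+1)}$. No smaller $\alpha$ works for all such families.
\end{corollary}

\begin{proof}
The first inclusion is clear. For the second, apply Theorem~\ref{thm:aspect} with $k=2$ to each simplex of $R_r$ with at least two vertices; the constant increases with $M\le d+1$. The extremal family with $n=d+1$ shows that $\alpha$ is optimal.
\end{proof}

The same family shows that the condition $k>\sigma$ is needed in Theorem~\ref{thm:main}. For $d=k$ and $n=k+1$, its own matrices have index at most $k$, while $r^*/r_k\to\infty$ with the aspect ratio.

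\subsection{Ellipsoids of prescribed shapes}

We finally show that the index gives the correct leading constant for each list of shapes. Fix $G=(G_1,\dots,G_s)$ with $G_a\in S^e_{++}$. A family \define{has shapes $G$} if, for some $N$, each of its orientation matrices is a positive multiple of some $G_a\otimes I_N$. The dimension must be allowed to grow in some such way, since $r_{d+1}=r^*$. Let $K_G(\eps)$ be the least $k$ such that $r^*\le(1+\eps)r_k$ for every family with shapes $G$.

\begin{theorem}\label{thm:shapes}
For every list $G$, we have $\displaystyle\lim_{\eps\to0}2\eps\,K_G(\eps)=\sigma(G)$.
\end{theorem}

\begin{proof}
Every family with shapes $G$ has index at most $\sigma(G)$. By Theorem~\ref{thm:main}, the upper limit is at most $\sigma(G)$. Now fix $0<\sigma'<\sigma(G)$. We will find $k_0$ such that, for each $k\ge k_0$, some family with shapes $G$ has
\begin{equation}\label{eq:lower}
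r_k^2\le(1-\sigma'/k)(r^*)^2,\qquad r^*>0 .
\end{equation}
For $k=\max\{K_G(\eps),k_0\}$, this gives $\sigma'/k\le1-(1+\eps)^{-2}\le2\eps$. So $2\eps K_G(\eps)\ge\sigma'$ for small $\eps$, which proves the theorem.

We first normalize the matrices. By continuity, there is $\nu\in\Delta^s$ with positive entries and $\tau=\sum_at_a(\nu)>\sigma'$. Put $\pi_a=t_a(\nu)/\tau$, and replace $G_a$ with $(\nu_a/\pi_a)G_a$. After a change of coordinates, $\sum_a\pi_aG_a=I$, and each $G_a$ has largest eigenvalue $\tau$. Let $v_a$ be a corresponding unit eigenvector. Choose $\eta\in(0,1)$ with $\tau'=\tau(1-\eta)/(1+\eta)>\sigma'$.

The family consists of $L$ ellipsoids of each shape, indexed by pairs $(a,j)$. Let $N=s+sL$, let $\{f_a\}\cup\{f_{aj}\}$ be an orthonormal basis of $\R^N$, and put $\bar f=\sum_a\pi_af_a$. Define
\[
A_{aj}=G_a\otimes I_N,\qquad w_{aj}=z\otimes(f_a-\bar f)+\beta_a\,v_a\otimes f_{aj},\qquad c_{aj}=A_{aj}^{-1}w_{aj}.
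\]
Here $z\in\R^e$ is small and non-zero, and $\beta_a>0$ is determined by
\[
q_{aj}(0)=\norm{f_a-\bar f}_2^2\;z^\top G_a^{-1}z+\beta_a^2/\tau=1 .
\]
We choose $z$, independently of $L$, so that $(1-\eta)\tau\le\beta_a^2\le\tau$ for all $a$. The first term of $w_{aj}$ forces a good certificate to use the shapes in the proportions $\pi$. The second penalizes sparsity.

For a probability vector $\lambda$, put $\mu_a=\sum_j\lambda_{aj}$ and $G(\mu)=\sum_a\mu_aG_a$. Equation \eqref{eq:square} at $x=0$ gives
\[
1-h(\lambda)=\Bigl\lVert\sum_{a,j}\lambda_{aj}w_{aj}\Bigr\rVert^2_{A(\lambda)^{-1}}
=\norm{\mu-\pi}_2^2\;z^\top G(\mu)^{-1}z+\sum_{a,j}\lambda_{aj}^2\beta_a^2\;v_a^\top G(\mu)^{-1}v_a .
\]
Taking $\lambda_{aj}=\pi_a/L$ shows that $1-\tau/L\le(r^*)^2\le1$.

Now let $\lambda$ be $k$-sparse, and put $\delta=\eta\min_a\pi_a$. If $\norm{\mu-\pi}_2>\delta$, the first term is at least $\delta^2\norm z_2^2/\tau$, because $G(\mu)\preceq\tau I$. Otherwise $G(\mu)\preceq(1+\eta)I$, and the second term is at least $\tau'\sum\lambda_{aj}^2\ge\tau'/k$. Hence there is $k_0$, independent of $L$, with $r_k^2\le1-\tau'/k$ for all $k\ge k_0$. For each such $k$, taking $L$ large gives \eqref{eq:lower}.
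\end{proof}

\section{Conclusion and future directions}

We have extended the exact certificate of \cite{GHY} to a trade-off between size and accuracy, governed by the inhomogeneity index. For the radius, the trade-off is exact for ellipsoids of bounded aspect ratio, and it has the exact leading constant for every prescribed list of shapes. A certificate that also provides an intersection point has size bounded in terms of $\sigma$ and $\eps$ alone.

Some gaps remain. The family in Theorem~\ref{thm:aspect} has index at most $\kappa$. So, over all families of index at most $\sigma$, the size needed for the radius lies between $1+\lceil\sigma/(2\eps+\eps^2)\rceil$ and $\lceil\sigma+\sigma/(2\eps+\eps^2)\rceil$, and we do not know its exact value in general. Repeating axes increases the number of long axes, so Theorem~\ref{thm:shapes} makes no optimality claim in terms of the parameter $p$ of Proposition~\ref{prop:index}. We also do not know whether $\eps$-certificates of size $O(\sigma/\eps)$ always exist; Lemma~\ref{lem:exchange} gives size $O(\kappa/\eps)$ when $A_i\preceq\kappa A_j$ for all $i,j$. Finally, our results concern the size of certificates, and we have not studied running times. The exchange procedure of Lemma~\ref{lem:exchange} solves only small subproblems, and it would be natural to compare it with the solvers tested in \cite{GHY}.

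\begin{thebibliography}{99}\small

\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa, and T. Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. arXiv:1806.08725.

\bibitem{BC} M. B\u adoiu and K. L. Clarkson. Optimal core-sets for balls. \emph{Comput. Geom.} 40 (2008), 14--22.

\bibitem{Bell} G. Bell, A. Lawson, J. Martin, J. Rudzinski, and C. Smyth. Weighted persistent homology. arXiv:1709.00097.

\bibitem{BK} R. Brandenberg and S. K\"onig. No dimension independent core-sets for containment under homothetics. \emph{Discrete Comput. Geom.} 49 (2013), 3--21. arXiv:1010.4229.

\bibitem{Canova} N. Canova, S. Kali\v snik, A. Moser, B. Rieck, and A. \v Zegarac. Persistent homology via ellipsoids. arXiv:2408.11450.

\bibitem{Clarkson} K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms} 6 (2010), article 63.

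\bibitem{DW} M. Derezi\'nski and M. K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19 (2018).

\bibitem{GLS} J. Gao, M. Langberg, and L. J. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. \emph{Discrete Comput. Geom.} 40 (2008), 537--560.

\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25 (2001), 569--590.

\bibitem{GHY} B. Giunti, S. Hill, and F. X.-F. Ye. Minimal intersection radius for $n$ growing, non-homogeneous ellipsoids in $\R^d$. arXiv:2606.01548, 2026.

\bibitem{Henk} M. Henk. A generalization of Jung's theorem. \emph{Geom. Dedicata} 42 (1992), 235--240.

\bibitem{Jung} H. Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.} 123 (1901), 241--257.

\bibitem{KS} M. Kerber and R. Sharathkumar. Approximate \v Cech complexes in low and high dimensions. arXiv:1307.3272.

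\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12 (1960), 363--366.

\bibitem{LS} M. Langberg and L. J. Schulman. Universal $\eps$-approximators for integrals. In \emph{Proc. SODA}, 2010.

\bibitem{MPX} G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In \emph{Proc. SPAA}, 2013.

\end{thebibliography}

\appendix
\section{Notation}\label{app}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$c_i,\ A_i,\ q_i$ & Center, orientation matrix and squared distance for index $i$.\\
$\ell(S),\ r^*$ & MIR of the subfamily $S$ and of the whole family.\\
$r_k$ & Largest MIR of a subfamily with at most $k$ members.\\
$M$ & $\min\{n,d+1\}$.\\
$A(\lambda)$ & $\sum_i\lambda_iA_i$.\\
$m(\lambda),\ h(\lambda)$ & Minimizer and minimum of $\sum_i\lambda_iq_i$.\\
$t_i(\lambda),\ \sigma(A)$ & Leverage and inhomogeneity index.\\
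\bottomrule
\end{tabular}
\end{center}

\end{document}
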